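# The exact rate in the functional law of the iterated logarithm for weighted empirical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** James's (1975) law of the iterated logarithm says that the normalized weighted empirical process approaches a compact set $K$. We find the almost sure rate at which its distance $D_n$ from $K$ tends to zero. We allow any Vapnik–Červonenkis class of sets, any distribution and any weight, provided the process is separable and $K$ is compact and infinite dimensional. Let $r_n$ be nonincreasing, with $r_n\log\log n$ nondecreasing. Under one moment condition on the envelope, $\limsup D_n/r_n=\limsup\gamma_n/r_n$ a.s., where $\gamma_n$ is a deterministic sequence defined through the Wills functional. The moment condition is necessary when the variances belonging to large weights decay at rate $r_n$. For James's weights and $0\le a\le 2/3$, we obtain $D_n=O((\log\log n)^{-a})$ a.s. if and only if $w^2(t)[\log\log(1/t(1-t))]^{2a-1}$ is integrable. The exponent $2/3$ cannot be improved.

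## 1. Introduction

James (1975), building on Finkelstein (1971), proved the following. Let $F_n$ be the empirical distribution function of $n$ independent uniform variables. Let $w$ be a positive function on $(0,1)$ such that, for some $0<\delta\le\frac12$,

$$t^{1/2}w(t)\uparrow\text{ on }(0,\delta],\qquad (1-t)^{1/2}w(t)\downarrow\text{ on }[1-\delta,1),\qquad w\text{ is bounded on }[\delta,1-\delta].\tag{1.1}$$

Write $\log_2x=\log\log(x\vee e^e)$, $\log_3x=1\vee\log\log_2x$, and

$$U_n(t)=\frac{n^{1/2}w(t)(F_n(t)-t)}{(2\log_2n)^{1/2}},\qquad I_a=\int_{(0,\delta]\cup[1-\delta,1)}w^2(t)\Big(\log_2\frac1{t(1-t)}\Big)^{2a-1}dt .$$

If $I_0<\infty$, then almost surely $\{U_n\}$ is relatively compact in the supremum norm, and its limit set is $K=\{wf: f(0)=f(1)=0,\ \int f'^2\le1\}$. If $I_0=\infty$, then $\{U_n\}$ is almost surely unbounded.

We study the distance $D_n$ from $U_n$ to $K$. James's integral turns out to be the first of a scale of tests: for $0\le a\le\frac23$, we have $D_n=O((\log_2n)^{-a})$ a.s. exactly when $I_a<\infty$. If $I_{2/3}<\infty$, then $\limsup(\log_2n)^{2/3}D_n$ is finite and positive.

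These facts follow from a theorem that needs no monotonicity of $w$ and applies to weighted Vapnik–Červonenkis (VC) classes with a compact, infinite-dimensional limit set. Under a moment condition, it identifies $\limsup D_n/r_n$, constant included, for every rate $r_n$ between $1$ and $1/\log_2n$ with the monotonicity stated in the abstract. The answer is a Gaussian variational quantity. We determine its order for the weights (1.1) and for product weights on the cube, and we evaluate it in closed form for a discrete family.

The qualitative theory is well understood. James's theorem was treated by Banach space methods in Goodman, Kuelbs and Zinn (1981). Ledoux and Talagrand (1988) characterized the law of the iterated logarithm in Banach spaces, and Alexander and Talagrand (1989) did so for VC classes. The case $r_n\equiv1$ of our theorem is therefore not new.

As for rates, Grill (1992) and Talagrand (1992) found the order $(\log_2n)^{-2/3}$ for Brownian motion. Einmahl and Mason (1993) gave moment conditions for rates in Strassen's law for partial sums. Varron (2012), following Berthet (1997), proved $D_n=O((\log_2n)^{-2/3})$ for $w\equiv1$. The closest general result is that of Talagrand (1993), who showed in a very general setting that the clustering rate of a Gaussian sample is governed by the small ball function. Our theorem gives an asymptotic equality, and gives it for the empirical process itself. There the weights may be unbounded, the second moment may be infinite, and the limiting Gaussian process may be unbounded.

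Section 2 fixes the notation and collects tools. Section 3 treats the Gaussian problem and Section 4 the sums. The theorem and its corollaries are in Section 5.

## 2. Preliminaries

Let $X_1,X_2,\dots$ be independent with common law $P$, let $\{C_t:t\in T\}$ be a VC class of measurable sets, and let $w:T\to[0,\infty)$. Write $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $\|\cdot\|$ for the supremum norm over $T$. Put $\lambda_n=\lambda(n)=(2\log_2n)^{1/2}$ and

$$f_t=w(t)(1_{C_t}-P(C_t)),\qquad H=\sup_t|f_t|,\qquad \sigma=\sup_t|f_t|_2,\qquad S_n(t)=\sum_{i\le n}f_t(X_i),$$

$$U_n=\frac{S_n}{\sqrt n\,\lambda_n},\qquad K=\{t\mapsto\langle f_t,g\rangle:|g|_2\le1\},\qquad D_n=\inf_{k\in K}\|U_n-k\|.$$

We take $T$ countable. This covers the separable case, in which every $(w(t),f_t)$ is a pointwise limit of a sequence indexed by a fixed countable subset, because passing to that subset changes neither $D_n$ nor $H$. Half-lines are separable for *every* $w$: for each pair of rationals $p<p'$, choose a countable subset of $\{p<w<p'\}$ that is dense in it from the right. Lower orthants are separable for continuous $w$.

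Our standing assumption is

**(A)** $\{f_t\}$ is totally bounded in $L^2(P)$ and spans an infinite-dimensional space.

Equivalently, $K$ is compact and infinite dimensional. The letters $C,c$ denote positive constants that do not depend on the sample size.

Replacing $C_t$ by its complement only changes the sign of $f_t$, so in Sections 2–4 we assume $P(C_t)\le\frac12$. Then $|f_t|\le w(t)$ everywhere, $|f_t|\ge w(t)/2$ on $C_t$, and $w(t)^2P(C_t)\le2\sigma^2$. Hence

$$|f_t(x)|\le2\sigma^2/m\qquad\text{if }w(t)>m\text{ and }H(x)\le m/2.\tag{2.1}$$

For a finitely supported vector $a=(a_t)$, write $x(a)=\sum a_tx(t)$, $f_a=\sum a_tf_t$ and $|a|_1=\sum|a_t|$. By the minimax theorem,

$$d(x,z):=\inf_{k\in zK}\|x-k\|=\sup_{|a|_1\le1}\big(x(a)-z|f_a|_2\big).$$

The function $d$ is positively homogeneous and subadditive in $(x,z)$. It is even and 1-Lipschitz in $x$, and nonincreasing and $\sigma$-Lipschitz in $z$. Let $d_n$ be the same function with $T$ replaced by $T_n=\{t:w(t)\le n\}$.

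Let $G$ be the isonormal Gaussian process on $L^2(P)$. We also write $G$ for the process $t\mapsto G(f_t)$. For nonempty $\Theta\subset L^2(P)$ set

$$R(\Theta)=\log E\exp\sup_{\theta\in\Theta}\big(G(\theta)-\tfrac12|\theta|_2^2\big),$$

understood as a supremum over finite subsets, and put $R(\emptyset)=0$. This is the logarithm of the Wills functional; see Vitale (1996) and Mourtada (2023). For $\Theta\subset\mathbb R^k$,

$$e^{R(\Theta)}=(2\pi)^{-k/2}\int e^{-\operatorname{dist}(x,\Theta)^2/2}\,dx.\tag{2.2}$$

We claim no novelty for the next two lemmas. For the first, see Mourtada (2023) and Bobkov, Gentil and Ledoux (2001). The second follows the entropy method of Kuelbs and Li (1993); the link between $R$ and small balls is studied in Mourtada (2026).

**Lemma 2.1.**

(i) *$R(J\Theta)\le R(\Theta)$ for every linear contraction $J$.*

(ii) *$R(s\Theta)/s$ is nonincreasing in $s>0$, and is at most $E\sup_\Theta G$.*

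(iii) *$e^R$ is subadditive under unions, and $R(\frac12(\Theta-\Theta))\ge R(\Theta)$.*

(iv) *If $\Pi$ is the projection orthogonal to a unit vector $e$, and $|\theta|_2\le z$ on $\Theta$, then $R(\Theta)\le R(\Pi\Theta)+\log(1+z)$.*

**Proof.** We may take $\Theta$ finite. For (i), realize $G(\theta)$ as $G_1(J\theta)+G_2((I-J^*J)^{1/2}\theta)$ with independent $G_1,G_2$, and move the expectation over $G_2$ inside the supremum.

For (ii), let $u_s(x)=\max_\theta(\langle\theta,x\rangle-s|\theta|_2^2/2)$. Then $R(s\Theta)=\log Ee^{su_s}$ and $\partial_su_s=-|\nabla u_s|^2/2$ a.e. The derivative of $R(s\Theta)/s$ therefore has the sign of
$$\operatorname{Ent}(e^{su_s})-\tfrac12s^2E|\nabla u_s|^2e^{su_s},$$
which is nonpositive by the Gaussian logarithmic Sobolev inequality. The limit of $R(s\Theta)/s$ at $s=0$ is $E\max_\Theta G$.

In (iii), subadditivity is clear. The second claim is the Prékopa–Leindler inequality applied to (2.2) for $\Theta$ and $-\Theta$. For (iv), use the independence of $G(e)$ and $G\circ\Pi$, together with $e^{R([-ze,ze])}=1+2z/\sqrt{2\pi}$. □

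**Lemma 2.2.** *Let $A$ be the absolutely convex hull of a countable set on which $G$ is bounded, and let $\phi(\varepsilon)=-\log P(\sup_AG\le\varepsilon)$. With a universal constant $C$, for all $z>0$,*
$$R(zA)\le\inf_{\varepsilon>0}\{z\varepsilon+\phi(\varepsilon)\}\le C(1+R(zA)).$$

**Proof.** By scaling and monotone limits, assume that $z=1$ and that $A$ is a symmetric convex body in $\mathbb R^k$. Let $h_A$ be its support function, $A^\circ$ its polar, $B$ the Euclidean unit ball, and $\xi$ a standard normal vector.

The even convex function $V=\operatorname{dist}(\cdot,A)^2/2$ has Legendre transform $V^*=|\cdot|^2/2+h_A$. Ball's (1986) inequality $\int e^{-V}\int e^{-V^*}\le(2\pi)^k$ gives $e^{R(A)}Ee^{-h_A(\xi)}\le1$. This implies the first inequality.

For the second, let $L\ge1\vee R(A)$. The nonnegative variable
$$\sup_{\theta\in A}(\langle\theta,\xi\rangle-|\theta|^2/2)=\min_y\big(|y|^2/2+h_A(\xi-y)\big)$$
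has mean at most $L$. So $\xi\in2\sqrt L\,B+2LA^\circ$ with probability at least $\frac12$.

If $A$ contained $m=\lfloor4e^L\rfloor$ points at mutual distances exceeding $6\sqrt L$, integrating (2.2) over their Voronoi cells would give $e^{R(A)}\ge m(1-me^{-9L/2})>e^L$. Hence $4e^L$ balls of radius $6\sqrt L$ cover $A$.

Artstein, Milman and Szarek (2004) proved that covering numbers satisfy $N(B,CQ^\circ)\le N(Q,B)^C$ for all symmetric convex bodies $Q$. Thus $e^{CL}$ translates of $CLA^\circ$ cover $2\sqrt L\,B$. Anderson's inequality now gives $\phi(C'L)\le C'L$. □

We need three standard facts about empirical processes. Consider a class $g_t=f_t1_E$, $t\in T'\subset T$, with $E$ measurable and with envelope $\Phi$. The $f_t$ form a VC-subgraph class. Hence for every probability $Q$ and $0<\delta\le1$, the covering number of $\{g_t\}$ in $L^2(Q)$ at radius $\delta\|\Phi\|_{L^2(Q)}$ is at most $(C/\delta)^C$, uniformly in $E$ and $T'$. Let $Z_n=n^{-1/2}\sum_{i\le n}(g_t(X_i)-Pg_t)$, and let $Z$ be the centered Gaussian process with the same covariance. The first fact is

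$$E\|Z_n\|+E\|Z\|\le C|\Phi|_2.\tag{2.3}$$

See van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1 and Corollary 2.2.8.

Second, consider any class with such polynomial covering numbers, an envelope $\Phi\le u$, and $L^2(P)$ norms at most $\delta\le|\Phi|_2$. Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) gives

$$E\|Z_n\|\le C\big(\delta\sqrt\Lambda+u\Lambda/\sqrt n\big),\qquad\Lambda=\log(C|\Phi|_2/\delta).\tag{2.4}$$

Third, let $Y_i$ be i.i.d. and centered. Let $p$ be a seminorm that is the supremum of countably many linear functionals, each with variance at most $\tau$ at $Y_1$. The Fuk–Nagaev inequality of Einmahl and Li (2008, Section 3) states that

$$P\Big\{\max_{j\le n}p\Big(\sum_{i\le j}Y_i\Big)>2Ep\Big(\sum_{i\le n}Y_i\Big)+y\Big\}\le e^{-y^2/(3n\tau)}+Cny^{-3}Ep(Y_1)^3.\tag{2.5}$$

**Lemma 2.3.** *There is a constant $M>0$ with the following property. If $\ell$ is large, $1\le\Phi\le\sqrt n\,\ell^{-4}$ and $|\Phi|_2\le\ell$, then $Z_n$ and $Z$ can be coupled so that*
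$$P\{\|Z_n-Z\|>1/\ell\}\le e^{-\ell^2}+\ell^Mn^{-1/2}P\Phi^3.$$

**Proof.** Choose a map $\pi$ from $T'$ onto a subset of $k\le\ell^C$ points, with $|g_t-g_{\pi t}|_2\le\ell^{-4}$. By (2.4) and Dudley's bound, $\|Z_n-Z_n\circ\pi\|$ and $\|Z-Z\circ\pi\|$ have means $O(\ell^{-4}\log\ell)$. By (2.5) and Gaussian concentration, both are at most $2\ell^{-2}$ outside probability $2e^{-\ell^4/3}+C\ell^6n^{-1/2}P\Phi^3$.

Yurinskii's coupling (Pollard (2002), Chapter 10, Theorem 10) places a sum of independent centered $k$-vectors $\xi_i$ within $3\delta$ of the corresponding Gaussian vector, outside probability $CB(1+|\log B|)$, where $B=k\delta^{-3}\sum E|\xi_i|^3$. With $\delta=\ell^{-2}$ we have $B\le\ell^Cn^{-1/2}P\Phi^3$. We may assume $B\le1$, and then
$$B(1+|\log B|)\le(1+3\ell^2)(B+e^{-3\ell^2}).$$
Extend this coupling to the two processes by conditional distributions, and add the three errors. □

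## 3. Behavior of the Gaussian process

Let $A_n$ be the absolutely convex hull of $\{f_t:t\in T_n\}$. Define

$$\Sigma_n(b)=\{u:|u|_2=1,\ bu\in A_n\},\qquad\Gamma_n=\sup_{b>0}\,b\,R(\lambda_n\Sigma_n(b)),\qquad\gamma_n=\frac{\Gamma_n}{2\log_2n}.\tag{3.1}$$

The sequence $\gamma_n$ will be the rate. Put $\mu_n=E\sup_{A_n}G$. By (2.3), $\mu_n\le C|H\wedge n|_2$.

**Lemma 3.1.**

(i) *$\Gamma_n$ is nondecreasing, and $\Gamma_n/\log\lambda_n\to\infty$.*

(ii) *For each fixed $s>0$,*
$$\frac{1-o(1)}{1+s}\,\sigma R(s\lambda_nA_n/\sigma)\le\Gamma_n\le\sigma R(\lambda_nA_n/\sigma)\le\lambda_n\mu_n.$$

(iii) *For each $0<\eta<1$ there is $b_0>0$ such that, for all large $n$, some $b\ge b_0$ satisfies $bR(\lambda_n\Sigma_n(b))\ge(1-\eta)\Gamma_n$.*

**Proof.** Monotonicity follows from Lemma 2.1(i). We have $\Sigma_n(b)\subset A_n/b$, and $\Sigma_n(b)$ is empty for $b>\sigma$. So Lemma 2.1(ii) gives the upper bounds in (ii).

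Fix $s>0$ and write $\lambda=\lambda_n$. For each $k$, the set $A_n$ eventually contains a fixed $k$-dimensional cross-polytope. Bounding (2.2) below by a volume shows that $R(s\lambda A_n)/\log\lambda\to\infty$.

Fix $t$ with $\beta=|f_t|_2>0$, and put $e=f_t/\beta$ and $b_0=1/(s+1/\beta)$. We claim that

$$R(\lambda\Sigma_n(b_0))\ge(1-o(1))R(s\lambda A_n).\tag{3.2}$$

By (A), $s\bigcup_nA_n$ is a finite union of sets of diameter at most 1. By Lemma 2.1(iii), there is $Q\subset sA_n$ of diameter at most 1 with $R(\lambda Q)\ge R(s\lambda A_n)-C$. The same bound holds for $Q'=\frac12(Q-Q)$, which lies in $sA_n$ and in the unit ball.

For each $\theta\in Q'$ there is $\tau\in[-1,1]$ with $|\theta+\tau e|_2=1$. Once $t\in T_n$, this vector lies in $(s+1/\beta)A_n$, and hence in $\Sigma_n(b_0)$. Thus $\Pi\Sigma_n(b_0)\supset\Pi Q'$, where $\Pi$ is the projection orthogonal to $e$. Lemma 2.1(i) and (iv) give
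$$R(\lambda\Sigma_n(b_0))\ge R(\lambda Q')-\log(1+\lambda),$$
which proves (3.2).

Now (i) follows. Replacing $s$ by $s/\sigma$ and taking $\beta$ close to $\sigma$ gives the lower bound in (ii). Finally, if $b<b_0$ then $1/b>s$, so
$$bR(\lambda\Sigma_n(b))\le R(s\lambda A_n)/s\le\Big(1+\frac1{s\beta}+o(1)\Big)\,b_0R(\lambda\Sigma_n(b_0)).$$
Taking $s$ large proves (iii). □

**Lemma 3.2.** *For $q>1$, $0<z\le\lambda_n$ and $u\ge1$,*
$$P\{z\,d_n(G,z)>q\Gamma_n+\sigma u\}\le C_qe^{-z^2/2-u}.$$

**Proof.** On this event, some $\theta\in A_n$ has $zG(\theta)-z^2|\theta|_2>q\Gamma_n+\sigma u$. Choose $j\ge0$ with $\sigma q^{-j-1}<|\theta|_2\le\sigma q^{-j}$. Then $v=\theta/|\theta|_2$ lies in $\Sigma_n(\sigma q^{-j-1})$, and
$$zG(v)-z^2/2>z^2/2+q^{j+1}\Gamma_n/\sigma+q^ju.$$
We have $R(z\Sigma_n(\sigma q^{-j-1}))\le q^{j+1}\Gamma_n/\sigma$. So for a given $j$, Markov's inequality bounds the probability by $\exp(-z^2/2-q^ju)$. Sum over $j$. □

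The next lemma shows that Markov's inequality loses nothing at a suitable nearby radius.

**Lemma 3.3.** *Suppose $\mu_n=o(\lambda_n)$, and fix $0<\eta<1$. For all large $n$ there is $z\in[(1+\eta)\lambda_n,(1+3\eta)\lambda_n]$ such that*
$$P\Big\{d_n(G,z)>\frac{(1-\eta)\Gamma_n}{(1+3\eta)\lambda_n}\Big\}>z^2e^{-z^2/2}.$$

**Proof.** Write $\lambda=\lambda_n$ and take $b$ from Lemma 3.1(iii). Put
$$Y=\sup_{\Sigma_n(b)}G,\qquad\rho=R(\lambda\Sigma_n(b)),\qquad y=\frac{\rho}{(1+3\eta)\lambda}.$$
Then $\rho/\log\lambda\to\infty$ and $y\le EY\le\mu_n/b_0=o(\lambda)$. Since $d_n(G,z)\ge b(Y-z)$, it suffices to find $z$ in the stated interval with $P(Y>z+y)>z^2e^{-z^2/2}$. Suppose there is none.

Let $\ell=(1+2\eta)\lambda$ and $h=\eta\lambda/2$. By Lemma 2.1(i), $e^\rho\le Ee^{\ell Y-\ell^2/2}$. Gaussian concentration gives $Ee^{vY}\le e^{vEY+v^2/2}$ for $v\ge0$. Using this with $v=\ell\pm h$, we get
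$$E\big[e^{\ell Y-\ell^2/2};\,|Y-\ell|\ge h\big]\le2\exp\big((\ell+h)EY-h^2/2\big)\to0.$$

If $|v-\ell|\le h$ and $n$ is large, then $z=v-y$ lies in the stated interval. Therefore
$$e^{\ell v-\ell^2/2}P(Y>v)\le z^2e^{\ell y-(z-\ell)^2/2}\le16\lambda^2e^{\ell y}.$$
Integration by parts over $[\ell-h,\ell+h]$ now yields $e^\rho\le C\lambda^4e^{\ell y}$. But $\ell y=\rho(1+2\eta)/(1+3\eta)$, so $\rho=O(\log\lambda)$, a contradiction. □

## 4. Behavior of the sums

Call a positive sequence $r_n$ a *rate* if $r_n$ is nonincreasing and $r_n\log_2n$ is nondecreasing. Put $\varepsilon_n=\lambda_nr_n$ and $\varepsilon(x)=\varepsilon_{\lceil x\rceil\vee1}$. Then $c/\lambda_n\le\varepsilon_n\le C\lambda_n$. Also $r_m\sim r_n$ and $\varepsilon_m\sim\varepsilon_n$, uniformly for $n^{1/5}\le m\le n$. The moment condition is

$$E\big[H^2/\varepsilon(H)^2\big]<\infty,\tag{4.1}$$

which is understood to fail if $P(H=\infty)>0$. It implies

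$$E\big[H^2/\log_2H\big]<\infty.\tag{4.2}$$

For large $x$, the number of $n$ with $\sqrt n\,\varepsilon_n<x$ is of order $x^2/\varepsilon(x)^2$. So for each $c>0$, (4.1) is equivalent to $\sum P(H>c\sqrt n\,\varepsilon_n)<\infty$. The Borel–Cantelli lemma then shows that, for any measurable $h\ge0$,

$$E\big[h^2/\varepsilon(h)^2\big]=\infty\quad\Longrightarrow\quad\limsup\frac{h(X_n)}{\sqrt n\,\varepsilon_n}=\infty\ \text{ a.s.}\tag{4.3}$$

In the next two lemmas $N$ runs through the powers $2^k$, and $\ell=\lambda_N$. Thus $e^{-\ell^2/2}=1/(k\log2)$ for large $k$. With $M$ from Lemma 2.3, put $p=M+12$ and

$$u_N=\sqrt N\,\ell^{-p},\qquad c_N=\sqrt N\,\varepsilon_N,\qquad v_N^2=E[H^2;\,u_N<H\le c_N].$$

**Lemma 4.1.** *Assume (4.1). Then*

(i) $\sum_NN\,E\min\{H/c_N,(H/c_N)^3\}<\infty$;

(ii) $\sum_N\ell^{p-2}N^{-1/2}E[H^3;H\le u_N]<\infty$;

(iii) $v_N=o(\varepsilon_N)$ *and* $\sum_N\ell^{-3}v_N^2<\infty$;

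(iv) $|H\wedge n|_2=o(\lambda_n)$, *so that $\mu_n=o(\lambda_n)$ and $\gamma_n\to0$;*

(v) *for large $N$ there is an integer $m\in[N^{3/4},N]$ with $m^2P(H>m/2)\le\ell^{-4}$.*

**Proof.** Both $c_{2N}/c_N$ and $u_{2N}/u_N$ tend to $\sqrt2$. For large $x$, the first $N$ with $c_N\ge x$ is of order $x^2/\varepsilon(x)^2$, and the first with $u_N\ge x$ is of order $x^2\lambda(x)^{2p}$. Summing geometric series under the expectation gives (i) from (4.1), and (ii) from (4.2).

A large $x$ lies in $(u_N,c_N]$ for $O(\log\lambda(x))$ values of $N$. For these, $\ell\sim\lambda(x)$ and $\varepsilon_N\sim\varepsilon(x)$. This gives (iii). Part (iv) follows from (4.2) by dominated convergence, together with Lemma 3.1(ii).

Finally, (4.2) gives $\sum_j4^jP(H>2^{j-1})/\lambda(2^j)^2<\infty$. So some $j\in[3k/4,k]$ has $4^jP(H>2^{j-1})\le C\ell^2/k$, which is eventually below $\ell^{-4}$. □

**Lemma 4.2.** *Under (4.1), $\limsup D_n/r_n\le\limsup\gamma_n/r_n$ a.s. In particular, (4.2) implies $D_n\to0$ a.s.*

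**Proof.** For $n\le2N$ write $S_n=S_n'+S_n''+S_n'''$. The three sums are obtained by multiplying $f_t$ by the indicators of $\{H\le u_N\}$, $\{u_N<H\le c_N\}$ and $\{H>c_N\}$, respectively, and centering.

For irregular weights, $S_n''$ need not be negligible in norm. However, this can happen only for a sparse set of $N$, and for those $N$ we can spend part of the radius $\ell$ on it. Call $N$ *exceptional* if $v_N>\ell^{-3}$. By Lemma 4.1(iii),

$$\sum_{N\text{ exceptional}}\ell^{-9}<\infty.\tag{4.4}$$

Let $s_N=\sqrt\ell$ if $N$ is exceptional and $s_N=0$ otherwise, and put $z=\ell-s_N$. Let $h=\lceil N\ell^{-10}\rceil$, and call the integers $N+jh\in[N,2N)$ *grid points*. There are at most $2\ell^{10}$ of them. Fix $q>1$. We show that the following hold almost surely as $N\to\infty$.

(i) $\max_{n\le2N}\|S_n'''\|=o(c_N)$.

(ii) $\max_{n\le2N}d(S_n'',s_N\sqrt N)=o(c_N)$.

(iii) Eventually, $d(S_n',z\sqrt n)\le\sqrt n\,(q\Gamma_N+C\log\ell)/z$ at every grid point $n$.

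(iv) Eventually, $\max_{j\le h}\|S_{n+j}'-S_n'\|\le\sqrt N/\ell$ at every grid point $n$.

Granting these, let $N\le n<2N$ and let $n'\le n$ be the last grid point. Since $z\sqrt{n'}+s_N\sqrt N\le\lambda_n\sqrt n$, subadditivity of $d$ and Lemma 3.1(i) give
$$D_n\le(q+o(1))\gamma_N+o(r_N).$$
As $r_N\sim r_n$, letting $q\downarrow1$ proves the first claim. The second is the case $r_n\equiv1$, by Lemma 4.1(iv).

*Proof of (i).* By Lemma 4.1(i), $\sum_NNP(H>c_N)<\infty$, so eventually no $i\le2N$ has $H(X_i)>c_N$. The centering has norm at most $2NE[H;H>c_N]$, which is $o(c_N)$ by the same lemma.

*Proof of (ii).* Introduce the norm
$$p_N(x)=\sup_{a\ne0}\frac{x(a)}{s_N|f_a|_2+\varepsilon_N|a|_1}\le\frac{\|x\|}{\varepsilon_N}.$$
If $p_N(x)\le\delta\sqrt N$ with $\delta\le1$, then $d(x,s_N\sqrt N)\le\delta c_N$. By (2.3) and Lemma 4.1(iii),
$$Ep_N(S_{2N}'')\le C\sqrt N\,v_N/\varepsilon_N=o(\sqrt N).$$

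For one summand, the functionals defining $p_N$ have variance at most $\tau=\min(s_N^{-2},v_N^2/\varepsilon_N^2)$. This is at most $1/\ell$ for exceptional $N$, and at most $C\ell^{-4}$ otherwise. By (2.5), for large $N$,
$$P\Big\{\max_{n\le2N}p_N(S_n'')>\delta\sqrt N\Big\}\le e^{-c\delta^2/\tau}+C\delta^{-3}Nc_N^{-3}E[H^3;H\le c_N].$$
The first term is summable over exceptional $N$ by (4.4). For the other $N$ it is eventually below $e^{-\ell^2}=O(k^{-2})$. The second term is summable by Lemma 4.1(i).

*Proof of (iii).* We first remove the large weights. Take $m$ from Lemma 4.1(v), and note that $u_N\le m/2$. Given $|a|_1\le1$, write $a=a'+a''$, with $a'$ supported on $T_m$ and $a''$ off $T_m$. By (2.1), $|S_n'(a'')|\le4\sigma^2n/m$. Also
$$|f_a|_2\ge|f_a1_{\{H\le m/2\}}|_2\ge|f_{a'}|_2-mP(H>m/2)^{1/2}-2\sigma^2/m.$$
Since $T_m\subset T_N$, it follows that
$$d(S_n'/\sqrt n,z)\le d_N(S_n'/\sqrt n,z)+C/\ell.$$

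Apply Lemma 2.3 on $T_N$ with $\Phi=1\vee H1_{\{H\le u_N\}}$. Its hypotheses hold by Lemma 4.1(iv) and the choice of $u_N$. The covariance of the resulting Gaussian process $Z$ is dominated by that of $G$, because $\operatorname{Var}(f_a1_E)\le|f_a|_2^2$. By Anderson's inequality, $d_N(Z,z)$ is stochastically smaller than $d_N(G,z)$.

Now use Lemma 3.2 with $u=14\log\ell$. The probability that the inequality in (iii) fails at some grid point is at most
$$C\ell^{-4}e^{-z^2/2}+2\ell^{10}e^{-\ell^2}+2\ell^{p-2}N^{-1/2}\big(1+E[H^3;H\le u_N]\big).$$
The first term is $O(1/(k\log^2k))$ for nonexceptional $N$ and $O(\ell^{-9})$ for exceptional $N$. All three terms are therefore summable, by (4.4) and Lemma 4.1(ii).

*Proof of (iv).* By (2.3), $E\|S_h'\|\le C\sqrt h\,\ell=o(\sqrt N/\ell)$. By (2.5) and a union bound, the probability of failure is at most
$$2\ell^{10}e^{-c\ell^8}+C\ell^3N^{-1/2}E[H^3;H\le u_N],$$
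which is summable. □

**Lemma 4.3.** *Under (4.2), every rate satisfies $\limsup D_n/r_n\ge\limsup\gamma_n/r_n$ a.s.*

**Proof.** Let $N$ now run through integers along which $\gamma_N/r_N$ tends to its upper limit. Fix $0<\eta<1$. By Lemma 4.1(iv) with $r_n\equiv1$, Lemma 3.3 applies at the index $N$. Let $z$ be the radius it provides, and put
$$y=\frac{(1-\eta)\Gamma_N}{(1+3\eta)\lambda_N}.$$
Note that $yz\to\infty$.

Put $Q=\lceil e^z\rceil$, $n_j=Q^j$ and $m_j=n_j-n_{j-1}$. Consider those $j$ for which
$$\tfrac12e^{z^2/2}\le\log n_j\le e^{z^2/2}.$$
For large $N$ there are at least $e^{z^2/2}/(3z)$ of them. Each has $\lambda_{n_j}\le z$ and $\log n_j\ge\frac12(\log N)^{(1+\eta)^2}$. In particular $N=m_j^{o(1)}$.

Apply Lemma 2.3 on $T_N$ without truncation, with $\ell=z$, $\Phi=1\vee(H\wedge N)$ and sample size $m_j$. The error probability is at most $2e^{-z^2}$. Since $d\ge d_N$, each of the independent events
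$$\Omega_j=\big\{d(S_{n_j}-S_{n_{j-1}},z\sqrt{m_j})>\sqrt{m_j}\,(y-1/z)\big\}$$
has probability at least $\frac12z^2e^{-z^2/2}$. Their union has probability at least $1-e^{-z/6}$, which tends to 1. So almost surely, for infinitely many $N$, some $\Omega_j$ occurs.

By Lemma 4.2, almost surely $\|S_{n_{j-1}}\|\le2\sigma z\sqrt{n_j/Q}$ for all large $N$ and all these $j$. On $\Omega_j$, the Lipschitz properties of $d$ then give
$$d(S_{n_j},\lambda_{n_j}\sqrt{n_j})\ge d(S_{n_j},z\sqrt{n_j})\ge\sqrt{m_j}\,(y-1/z)-3\sigma z\sqrt{n_j/Q}=(1-o(1))\sqrt{n_j}\,y.$$
Hence
$$D_{n_j}\ge(1-o(1))\frac yz\ge(1-o(1))\frac{1-\eta}{(1+3\eta)^2}\,\gamma_N.$$
Since $r_{n_j}\le r_N$, letting $\eta\downarrow0$ completes the proof. □

## 5. The theorem

**Theorem.** *Let $\{C_t\}$ be a VC class, with $T$ countable or the weighted class separable as in Section 2. Assume (A), and define $\gamma_n$ by (3.1). Let $r_n>0$ be nonincreasing, with $r_n\log_2n$ nondecreasing. If*

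$$E\Big[\frac{H^2}{r_{\lceil H\rceil\vee1}^2\,\log_2H}\Big]<\infty,\tag{5.1}$$

*then*

$$\limsup_{n\to\infty}\frac{D_n}{r_n}=\limsup_{n\to\infty}\frac{\gamma_n}{r_n}\qquad\text{a.s.}\tag{5.2}$$

*Conversely, if (5.1) fails and*

$$\sup\{|f_t|_2:w(t)>n\}=O(r_n),\tag{5.3}$$

*then $\limsup D_n/r_n=\infty$ a.s.*

**Proof.** Condition (5.1) is equivalent to (4.1), so (5.2) follows from Lemmas 4.2 and 4.3.

For the converse, consider an outcome at which $D_n=O(r_n)$. Then $|S_n(t)|\le\sqrt n\,\lambda_n(|f_t|_2+O(r_n))$ uniformly in $t$. Taking differences,
$$|f_t(X_n)|\le2\sqrt n\,\lambda_n\big(|f_t|_2+O(r_n)\big).$$
If $w(t)>n^{1/4}$, the right side is $O(\sqrt n\,\varepsilon_n)$ by (5.3). Otherwise $|f_t(X_n)|\le n^{1/4}$. Hence $H(X_n)=O(\sqrt n\,\varepsilon_n)$. By (4.3), such outcomes form a null set. □

**Remark 1.** For $r_n\equiv1$, condition (5.3) is automatic, so $D_n\to0$ a.s. if and only if (4.2) holds. Compactness of $K$ then makes $\{U_n\}$ relatively compact. The finite-dimensional law of the iterated logarithm identifies the limit set as $K$. We do not assert the converse for general weights without (5.3). Corollaries 1 and 2 obtain it by a different argument.

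**Remark 2.** Under (4.2), Lemmas 3.1(i) and 4.1(iv) show that $\gamma_n^*=\max_{m\ge n}\gamma_m$ is a rate and that $\limsup\gamma_n/\gamma_n^*=1$. Whenever this rate satisfies (5.1), and in particular whenever $E[H^2\log_2H]<\infty$,
$$\limsup_{n\to\infty}D_n/\gamma_n^*=1\qquad\text{a.s.}$$

**Remark 3.** Let $\phi_n(\varepsilon)=-\log P(\sup_{t\in T_n}|G(f_t)|\le\varepsilon)$. By Lemmas 2.2 and 3.1, for large $n$ and with universal constants,

$$\Gamma_n\asymp\inf_{\varepsilon>0}\{\lambda_n\varepsilon+\sigma\phi_n(\varepsilon)\}.\tag{5.4}$$

This is the counterpart of Talagrand's (1993) description of the order for Gaussian samples.

We now return to the setting of the introduction.

**Corollary 1.** *Let $P$ be uniform on $(0,1)$, let $C_t=(0,t]$, let $w$ be positive and satisfy (1.1), and let $0\le a\le\frac23$. Then, almost surely,*
$$\limsup_{n\to\infty}(\log_2n)^aD_n=\begin{cases}\infty&\text{if }I_a=\infty,\\0&\text{if }I_a<\infty\text{ and }a<\frac23,\\\kappa(w)&\text{if }I_a<\infty\text{ and }a=\frac23,\end{cases}$$
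*where $\kappa(w)=\limsup(\log_2n)^{2/3}\gamma_n$ satisfies $0<\kappa(w)<\infty$.*

**Proof.** Take $r_n=(\log_2n)^{-a}$. We first translate the moment condition. By symmetry it is enough to consider the left end.

Put $w_j=w(2^{-j}\delta)$. On $[2^{-j-1}\delta,2^{-j}\delta]$, condition (1.1) gives
$$w_{j+1}/\sqrt2\le w\le\sqrt2\,w_j,\qquad w^2/4\le H^2\le C\Big(1+\sum_{i\le j}w_i^2\Big).$$
Interchanging the order of summation shows that the integrals $\int_0^\delta h^2(t)(\log_2(1/t))^{2a-1}dt$ for $h=w$ and $h=H$ converge together.

In either integral we may replace $\log_2(1/t)$ by $\log_2h(t)$. Indeed, both versions converge on $\{h\le t^{-1/4}\}$, and elsewhere $t^{-1/4}<h\le Ct^{-1/2}$. Thus $I_a<\infty$ is equivalent to (5.1). It is also equivalent to (5.1) with $H$ replaced by the restriction of $w$ to the two end intervals.

Suppose $I_a=\infty$. On the end intervals, $w$ is continuous outside a countable set. When $X_n$ is such a continuity point, $U_n$ jumps at $X_n$ while every member of $K$ is continuous there. Therefore

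$$D_n\ge\frac{w(X_n)}{2\sqrt n\,\lambda_n},\tag{5.5}$$

and (4.3) gives the first case.

Suppose $I_a<\infty$. Then (1.1) forces $t(1-t)w^2(t)\to0$ at both ends, so (A) holds. It remains to estimate $\gamma_n$.

For an upper bound, note that $f_t$ is the image, under the centering projection, of $w(t)1_{(0,t]}$ for $t\le\frac12$ and of $-w(t)1_{(t,1)}$ for $t>\frac12$. By Lemma 2.1(i), we may work with these functions. They give independent weighted Wiener processes on the two halves.

On the left half, let $B$ be the Wiener process and put
$$\bar w(x)=\sup\{w(t):x\le t\le\tfrac12,\ t\in T_n\},\qquad Y(t)=\int_0^t\bar w\,dB,$$
with $\sup\emptyset=0$. The function $\bar w$ is nonincreasing and at most $2(H\wedge n)$. Integrating $B(t)=\int_0^t\bar w^{-1}dY$ by parts gives $\bar w(t)|B(t)|\le2\sup|Y|$. The process $Y$ is a Wiener process run for time at most $4|H\wedge n|_2^2$. The right half is treated in the same way, so the small ball function of the pair is at most $C|H\wedge n|_2^2\,\varepsilon^{-2}$. Lemmas 2.2 and 3.1(ii) give
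$$\gamma_n\le C(\log_2n)^{-2/3}|H\wedge n|_2^{2/3}.$$
For $a\ge\frac12$ the last factor is bounded. For $a<\frac12$, (5.1) gives $|H\wedge n|_2^2=O((\log_2n)^{1-2a})$, so $\gamma_n=O((\log_2n)^{-(1+2a)/3})=o(r_n)$. This proves the second case and shows that $\kappa(w)<\infty$ in the third.

For a lower bound, choose $c>0$ such that $\{t\in(c,1-c):c<w(t)<1/c\}$ has positive outer measure. For every $m$, this set contains $m+1$ points with gaps at least $c'/m$. The $m$ increments of the Brownian bridge between these points have joint density at most $(C\sqrt m)^m$. Hence $e^{-\phi_n(\varepsilon)}\le(C\varepsilon\sqrt m)^m$ for $n\ge1/c$. Taking $m$ to be a small multiple of $\varepsilon^{-2}$ gives $\phi_n(\varepsilon)\ge c''\varepsilon^{-2}$ for small $\varepsilon$. By (5.4), $\gamma_n\ge c'''(\log_2n)^{-2/3}$, so $\kappa(w)>0$. □

With Remark 1, the case $a=0$ is James's theorem.

For the next corollary we use the small ball estimate for the Brownian sheet $B$ on $[0,1]^d$, $d\ge2$:

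$$-\log P(\sup|B|\le\varepsilon)\asymp\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{2d-1}\qquad(\varepsilon\to0).\tag{5.6}$$

The upper estimate is in Dunker, Kühn, Lifshits and Linde (1999). The lower estimate is due to Talagrand (1994) for $d=2$. For $d\ge3$ it is proved in the preprint of Bilyk, Neumayer and Ullrich (2026), which we use only for the positivity of the constant below.

**Corollary 2.** *Let $P$ be uniform on $(0,1]^d$, $d\ge2$, and let $C_t=\prod(0,t_i]$. Let $w(t)=\prod w_i(t_i)$, where each $w_i$ is positive, continuous, nonincreasing and square integrable on $(0,1]$. Then*
$$\limsup_{n\to\infty}\frac{(\log_2n)^{2/3}}{(\log_3n)^{(2d-1)/3}}\,D_n$$
*is a.s. a finite positive constant if $\int w^2(\log_2w)^{1/3}(\log_3w)^{-(4d-2)/3}\,dt<\infty$, and is a.s. infinite otherwise.*

**Proof.** Since $w(t)^2P(C_t)\le\int_{C_t}w^2$, assumption (A) holds and $|H-w|\le|w|_2$. So the integral condition is (5.1) for $r_n=(\log_2n)^{-2/3}(\log_3n)^{(2d-1)/3}$, which is a rate after changing finitely many terms. If the integral diverges, (5.5) holds as before and (4.3) applies.

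Suppose it converges. Put $Y(t)=\int_{C_t}w\,dB$, which is a Brownian sheet with a time change in each coordinate. Integration by parts in each variable gives $w|B|\le2^d\sup|Y|$. By Anderson's inequality, $\phi_n$ is at most a constant times the right side of (5.6) for small $\varepsilon$, uniformly in $n$.

For the reverse bound, $T_n$ contains the index points in $[\frac12,1]^d$ when $n$ is large, and $w$ is bounded below there. The sheet is the sum of the pinned sheet and an independent term $P(C_t)\xi$, with $\xi$ standard normal. This term changes the small ball function by at most $O(\log(1/\varepsilon))$, after doubling $\varepsilon$. The rectangular increments of $B$ from the corner $(\frac12,\dots,\frac12)$ again form a Brownian sheet. So $\phi_n$ has the order (5.6), and (5.4) gives $\gamma_n\asymp r_n$. □

Our last example has a different rate and an explicit constant. It is equivalent to the weighted empirical distribution function of a geometric law.

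**Corollary 3.** *Let $P$ be uniform on $(0,1)$, let $C_t=(0,t]$, let $T=\{\tau^j:j\ge1\}$ with $0<\tau<1$, and let $w(t)=t^{-\alpha}$ with $0\le\alpha<\frac12$. Then*
$$\limsup_{n\to\infty}\frac{\log_2n}{(\log_3n)^2}\,D_n=\frac{\max_{t\in T}t^{1/2-\alpha}(1-t)^{1/2}}{8(1-2\alpha)\log(1/\tau)}\qquad\text{a.s.}$$

**Proof.** Assumption (A) holds and $H(x)\le1+x^{-\alpha}$, so (5.1) holds for every rate. Put $h=(\frac12-\alpha)\log(1/\tau)$, so that $|f_{\tau^j}|_2\le e^{-hj}$. Let $z=s\lambda_n/\sigma$ with $s>0$ fixed.

Šidák's inequality and Lemma 2.2 with $\varepsilon=1/z$ give
$$R(zA_n)\le1-\sum_j\log P(|\xi|\le e^{hj}/z)=\frac{(\log z)^2}{2h}+O(\log z).$$

Let $k=\lfloor(\log z)/h\rfloor$. For large $n$, the functions $f_\tau,\dots,f_{\tau^k}$ belong to $A_n$. Their Gram determinant is $(1-\tau)^ke^{-hk(k+1)}$, and the volume of their absolutely convex hull is $2^k/k!$ times its square root. By (2.2),
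$$R(zA_n)\ge k\log z-\tfrac12hk^2-O(k\log k)\sim\frac{(\log z)^2}{2h}.$$

Letting $s\downarrow0$ in Lemma 3.1(ii), we obtain $\Gamma_n\sim\sigma(\log\lambda_n)^2/(2h)$. Hence $\gamma_n\sim\sigma(\log_3n)^2/(16h\log_2n)$, and (5.2) applies. □
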